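# Testing Partial Correlations in Protein Alignments on an Unknown Phylogeny: A Sharp Threshold for Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2026) detect protein contacts with a Wilks statistic for the partial correlation of two one-hot encoded positions, treating the $N$ aligned sequences as independent. Homologous sequences are related by a phylogeny, and we ask how much of it is removed by regressing on the other positions. We study the least-squares version of the statistic with $m$ positions, where $\sqrt N\log N\ll m\le c_0N$ for a small constant $c_0$. Positions evolve at a common rate in independent groups of bounded size, with state frequencies and terminal branch lengths bounded below. If $m\gg N^{3/4}$, the statistic for positions in different groups is asymptotically a multiple of a Chi-squared variable. This holds on every tree that meets a mild condition on the crowding of its nodes, a condition that the symmetric two-letter model does not need. The threshold is sharp: if $m=O(N^{3/4})$, there are such trees on which no scale computed from the tree and the other positions gives a Chi-squared limit. We determine the order of the multiplier, which is at most $N/m$. Above the threshold, a median estimates it without reconstructing the tree.

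## 1 Introduction

Residues that touch in a folded protein tend to mutate together, so dependence between the columns of a multiple sequence alignment (MSA) carries information about structure. Yang et al. (2026) turned this observation into a test, called CATParc. They regress the one-hot encodings of two positions on those of all the others and apply Wilks' statistic to the residuals. The regression is there to remove indirect coupling, and their theory takes the rows of the MSA to be independent.

The rows, however, descend from common ancestors. Two unrelated positions look dependent when they happen to mutate on the same branch (Felsenstein, 1985). Every other position has evolved on the same tree, so the regressors in CATParc also act as noisy records of the phylogeny. *How many positions must be regressed out before the tree affects the null distribution only through a scale factor?*

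Earlier work suggests that regression should help. Qin and Colwell (2018) traced phylogenetic effects to the large eigenvalues of the covariance matrix, which inversion suppresses. Dietler et al. (2023) found in simulations that global methods withstand phylogeny better than mutual information, and that early mutations produce false contacts. Rodriguez Horta and Weigt (2021) built null models by resampling. These studies do not derive the null law of a partial correlation.

In statistics, Chen and Liu (2018) obtained the variance inflation of a marginal correlation for matrix-normal data with bounded spectra. Bhattacharya et al. (2024) studied such inflation for Markov random fields. Zhang et al. (2024) showed that least-squares tests tolerate correlated errors when the regressors have independent rows. In an MSA every column is categorical and dependent along the tree, the row covariance can have eigenvalues of order $N$, and the number of regressors grows. We know of no earlier null limit theorem for partial correlations in this setting.

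### 1.1 Data model and related notations

The sequences are the leaves $1,\dots,N$ of an unknown rooted tree, which need not be binary. The branch above node $e$ has length $t_e\in(0,\infty]$, and $\operatorname{dist}(e,f)$ is the length of the path between two nodes. Position $i$ has $d_i+1\ge2$ letters and is encoded by $d_i$ indicator columns. Put $D=d_1+\dots+d_m$.

As in the simulations of Yang et al. (2026), the positions fall into unknown groups that are mutually independent. The state of group $g$ is its string of letters, and at the root it has distribution $\pi_g$. Along a branch of length $t$, the state is kept with probability $\exp(-t)$ and is otherwise redrawn from $\pi_g$. For a single position, this is the substitution model of Felsenstein (1981) with position-specific frequencies. Within a larger group, $\pi_g$ has no parametric form and describes the contacts.

Every one-hot column then has the same $N\times N$ correlation matrix,
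$$K=\big(\exp\{-\operatorname{dist}(k,k')\}\big)_{k,k'=1}^N,$$
whose eigenvalues we denote by $\lambda_1\ge\dots\ge\lambda_N$.

### 1.2 The test statistic and its inflation factor

Regress the columns of positions $i$ and $j$ on an intercept and all other positions by least squares. Let $\hat r_\ell$ be the canonical correlations between the two residual matrices, and put
$$T_{ij}=-N\sum_\ell\log(1-\hat r_\ell^2).$$
This is the CATParc statistic with its group Lasso penalty set to zero.

For $i$ and $j$ in different groups, let $P$ project onto the orthogonal complement of the constant vector and the columns of all remaining groups. Define
$$\kappa_{ij}=\frac{N\operatorname{tr}(PKPK)}{\{\operatorname{tr}(PK)\}^2},\qquad \kappa_*=\frac1N\sum_{k=1}^N\min\Big(\lambda_k,\frac Nm\Big)^2 .$$

Under the assumptions of Section 2, we make three contributions. (1) We prove that $T_{ij}/\kappa_{ij}$ has a Chi-squared limit when $m\gg N^{3/4}$, and that this threshold cannot be lowered. (2) We show that $\kappa_{ij}$ has the order of $\kappa_*$, so the regression in effect caps the spectrum of the phylogeny at $N/m$. (3) Above the threshold, we obtain an asymptotically valid test that uses neither the tree nor the groups.

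### 1.3 Organization and more notations

Section 2 states the results, Section 3 gives the test, and Section 4 works out an example. The proofs are in the supplementary materials.

The tree and the distributions may change with $N$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. Positive constants $c,C$ depend only on the constant $c_*$ below.

## 2 Statistical framework for related sequences

### 2.1 Main results on the test statistic

**Assumption 1.** For a constant $c_*$, every state of every group has probability at least $1/c_*$ under $\pi_g$, and every terminal branch has length at least $1/c_*$.

**Assumption 2.** $\sqrt N\log N=o(m)$ and $m\le c_0N$, where $c_0>0$ is a sufficiently small constant depending only on $c_*$.

**Assumption 3.** One of the following holds.

(a) For each fixed $R$, uniformly in $e$, the ball $\{f:\operatorname{dist}(e,f)\le R\}$ contains $O(\sqrt N/\log^2N)$ internal nodes and $O(N^{3/4}/\log N)$ leaves.

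(b) Every group is one position with two equally likely letters.

Assumption 1 bounds the sizes of the groups and alphabets, and it excludes near-duplicate sequences. Internal branches may be arbitrarily short. Assumption 3(a) prevents the state of a single ancestor from governing a fixed share of the variance. Under these assumptions each row satisfies the distributional conditions of Yang et al. (2026), and only the independence of the rows is lost.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $m/N^{3/4}\to\infty$.*

*(i) If $i$ and $j$ lie in different groups, then $T_{ij}/\kappa_{ij}\overset{\mathcal L}{\to}\chi^2_{d_id_j}$.*

*(ii) If they lie in the same group, then $T_{ij}/N=-\sum_\ell\log(1-\eta_\ell^2)+o_p(1)$, where the $\eta_\ell$ are the population partial canonical correlations.*

*If the tree is binary and all its branches have length at least $1/c_*$, both conclusions hold under Assumptions 1 and 2 alone.*

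Thus $N/\kappa_{ij}$ plays the role of an effective number of sequences. The next result gives its order.

**Theorem 2.** *Under Assumptions 1 and 2, for $i$ and $j$ in different groups,*
$$\kappa_{ij}\ge1,\qquad \kappa_{ij}/\kappa_*=O_p(1),\qquad \kappa_*/\kappa_{ij}=O_p(1),\qquad \kappa_*\le N/m .$$

The effective number of sequences is therefore at least of order $m$, whatever the internal structure of the tree. Regression does not make the phylogeny harmless, however. In the setting of Theorem 1, referring $T_{ij}$ directly to $\chi^2_{d_id_j}$ gives a Type I error tending to one whenever $\kappa_*\to\infty$.

### 2.2 Sharpness of the threshold

**Theorem 3.** *Let every group be a single position, with a common fixed positive distribution $\pi$. Suppose that Assumption 2 holds and $m=O(N^{3/4})$. There are trees satisfying Assumptions 1 and 3(a) such that $T_{12}/\tilde\kappa$ does not converge in law to $\chi^2_{d_1d_2}$ for any positive $\tilde\kappa$ determined by the tree and positions $3,\dots,m$.*

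**Remark 1.** The exponent comes from rare events. A clade of about $\sqrt N$ sequences shifts $T_{12}$ by order one if both positions mutate on its stem. There is room for about $\sqrt N$ such clades. With stems of length $N^{-1/4}$, a coincidence has probability bounded away from zero. The corresponding eigenvalues of $K$ have order $N^{1/4}$, and regression suppresses them only when $N/m\ll N^{1/4}$.

### 2.3 Penalized residuals and unequal rates

One might hope that a penalty would reduce the inflation. In the mean, it cannot improve on the order $\kappa_*$.

**Proposition 1.** *Under Assumptions 1 and 2, let positions 1 and 2 be singleton groups with the same distribution. Fit the standardized columns of each separately by the same rule. Suppose that the fitted values lie in the span of the intercept and positions $3,\dots,m$, and that the fit does not increase the sum of squares. Then the canonical correlations of the residuals satisfy*
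$$\mathbb E\Big(N\sum_\ell\hat r_\ell^2\Big)\ge c\kappa_*\quad\text{for large }N.$$

This covers the group Lasso of CATParc at every penalty level. Wilks' statistic is always at least $N\sum_\ell\hat r_\ell^2$.

With general substitution matrices, the single factor becomes a set of weights. Call $r>0$ a *rate* of a position if $-r$ is an eigenvalue of its rate matrix, and put $K_r=(\exp\{-r\operatorname{dist}(k,k')\})$.

**Proposition 2.** *Let the positions evolve independently as stationary reversible chains on at most $c_*$ letters, with off-diagonal intensities in $[1/c_*,c_*]$. Suppose that terminal branches have length at least $1/c_*$, that Assumptions 2 and 3(a) hold, and that $m/N^{3/4}\to\infty$. Let $r_a$ and $r'_b$ be the rates of positions 1 and 2, with multiplicity, and suppose that each is a rate of at least $m/c_*$ positions. Let $F$ be the distribution function, given $P$, of*
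$$\sum_{a,b}\frac{N\operatorname{tr}(PK_{r_a}PK_{r'_b})}{\operatorname{tr}(PK_{r_a})\operatorname{tr}(PK_{r'_b})}\,W_{ab}^2,$$
*where the $W_{ab}$ are independent $N(0,1)$. Then $F(T_{12})$ is asymptotically uniform on $[0,1]$.*

## 3 Implementation

In the model of Section 1.1, the factors $\kappa_{ij}$ agree asymptotically across pairs. We estimate their common value by a median, following the genomic control method of Devlin and Roeder (1999).

**Algorithm 1.**

- **Step 1.** Invert the sample covariance matrix of the one-hot columns, obtaining blocks $\hat\Omega_{ij}$.
- **Step 2.** For each pair, compute $T_{ij}$ from the singular values $\hat r_\ell$ of $\hat\Omega_{ii}^{-1/2}\hat\Omega_{ij}\hat\Omega_{jj}^{-1/2}$.
- **Step 3.** Let $\hat\kappa$ be the median over all pairs of $T_{ij}/M_{ij}$, where $M_{ij}$ is the median of $\chi^2_{d_id_j}$.
- **Step 4.** Refer $T_{ij}/\hat\kappa$ to $\chi^2_{d_id_j}$.

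**Theorem 4.** *Under either set of hypotheses of Theorem 1, $T_{ij}/\hat\kappa\overset{\mathcal L}{\to}\chi^2_{d_id_j}$ for positions in different groups. For a pair with $\max_\ell\eta_\ell$ bounded away from zero, the power at any fixed level tends to one.*

## 4 An example: balanced phylogenies

Take a balanced binary tree whose branches all have the fixed length $t$, and put $\theta=\exp(-t)$. A contrast between the two subtrees of a node at height $j$ is an eigenvector of $K$. Its eigenvalue is $(1-\theta^2)\sum_{i=0}^{j-1}(2\theta^2)^i$, and there are $N2^{-j}$ such contrasts. This is the power-law spectrum found by Qin and Colwell (2018). With $\alpha=\log_2(2\theta^2)$, summing over $j$ under Assumption 2 gives the following orders.

| Regime | Marginal factor $\operatorname{tr}(K^2)/N$ | Partial factor $\kappa_*$ |
|---|---|---|
| $2\theta^4<1$ | $1$ | $1$ |
| $2\theta^4=1$ | $\log N$ | $\log(N/m)$ |
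| $2\theta^4>1$ | $N^{2\alpha-1}$ | $(N/m)^{2-1/\alpha}$ |

The marginal factor is the variance inflation of the cross-product of two independent columns. For $\alpha=0.8$ and $m=N^{3/4}$, regression lowers it from $N^{3/5}$ to $N^{3/16}$. The uncorrected least-squares test still rejects a true null with probability tending to one, whereas Algorithm 1 has the correct asymptotic level.

## 5 Conclusions and discussions

The regression that removes indirect coupling also limits the effect of the phylogeny. Under our assumptions it reduces the unknown tree to one estimable number once $m\gg N^{3/4}$, and no smaller order suffices for all the trees considered.

The results are asymptotic, with constants that depend on the alphabet, and we have run no numerical experiments. For penalized residuals we have only the lower bound of Proposition 1. With unequal rates we identify the weights but do not estimate them. Calibration far into the tail, as needed for multiple testing, also remains open.

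## SUPPLEMENTARY MATERIALS

### A. Preliminaries

Sections A–C cover the model of Section 1.1, where all rates equal one, together with that of Proposition 2. Estimates are uniform in the choice of groups. Put $\tau=N/m$ and $\rho=C'\tau\log N$ for a large constant $C'$. By Assumption 2, $\rho=o(\sqrt N)$.

**Coordinates.** Fix a group, with state $\sigma_e$ at node $e$. Let $\phi=(\phi_a)$ be an orthonormal basis of the centered functions of the state, consisting of eigenfunctions with rates $r_a\in[c,C]$. Then $|\phi|\le C$. Let $\Phi_g$ have rows $\phi(\sigma_k)^T$, $k\le N$. Its columns are uncorrelated, and column $a$ has covariance $K_{r_a}$.

Replace the population-centered one-hot columns of group $g$ by $Y_g=\Phi_gO_g$. Here $O_g$ is deterministic, has orthonormal columns, and is chosen to give the same space of functions. In Proposition 2, take $O_g=I$. Let $Y$ be the $N\times D$ matrix formed from all the $Y_g$.

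For a set $S$ of at most four groups, $P_S$ projects onto the orthogonal complement of $\mathbf 1$ and the columns of $Y_g$, $g\notin S$. Call a rate $r$ *shared* if there is a set $\mathcal J_r$ of at least $cm$ groups $j$ such that $Y_j$ has a column $y_j$ with covariance $K_r$. All rates of the tested groups are shared.

**Innovations.** Put $t_{\rm root}=\infty$, write $e^-$ for the parent of $e$, and define
$$\xi_{e,a}=\phi_a(\sigma_e)-\exp(-r_at_e)\,\phi_a(\sigma_{e^-}).$$
When parents are listed before children, the vectors $\xi_e$ are bounded martingale differences. Their covariance matrices are diagonal, with entries $\delta_{e,a}=1-\exp(-2r_at_e)$ of the same order as $\delta_e=\min(t_e,1)$.

Let $v_{e,a}(k)=\exp\{-r_a\operatorname{dist}(e,k)\}$ for leaves $k$ at or below $e$, and zero otherwise. Column $a$ of $\Phi_g$ equals $\sum_e\xi_{e,a}v_{e,a}$, so
$$K_{r_a}=\sum_e\delta_{e,a}v_{e,a}v_{e,a}^T\succeq cI, \tag{A.1}$$
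where the bound comes from the terminal branches. In particular, $cN\le\operatorname{tr}(P_SK_r)\le N$ and $\operatorname{tr}(P_SK_rP_SK_{r'})\ge cN$.

Let $\Gamma_e=\mathbb E(\xi_e\xi_e^T\mid\sigma_{e^-})$. Then
$$\|\Gamma_e\|\le C\delta_e,\qquad\|\Gamma_e-\mathbb E\Gamma_e\|\le C\delta_e\exp(-ct_e).$$
Indeed, for $t_e\le1$ the state changes with probability at most $Ct_e$, and otherwise $|\xi_e|\le Ct_e$. For $t_e>1$ the transition probabilities are within $C\exp(-ct_e)$ of equilibrium.

By reversibility, functions of $\sigma_e$ and $\sigma_f$ have correlation at most $\exp\{-c\operatorname{dist}(e,f)\}$ in absolute value. Take deterministic $A_e\succeq0$ and put $w_e=\delta_e\operatorname{tr}A_e$. Since $\operatorname{dist}(e,f)\le t_e+t_f+\operatorname{dist}(e^-,f^-)$,
$$\operatorname{Var}\sum_e\operatorname{tr}(A_e\Gamma_e)\le C\sum_{e,f}w_ew_f\exp\{-c\operatorname{dist}(e,f)\}. \tag{A.2}$$

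Call the weights *spread at scale $s$* if their total is $O(s)$ and, for each fixed radius, the largest weight of a ball is $o(s)$. The variance in (A.2) is then $o(s^2)$.

Under Assumption 3(b), $\Gamma_e=1-\exp(-2t_e)$ is constant and this variance is zero. Conditions on balls are used only through (A.2), so in that case they can be ignored.

### B. What the regression removes

**Lemma 1.** *For a shared rate $r$ and a given $S$, we have $\|P_SK_rP_S\|\le\rho$ with probability at least $1-N^{-10}$.*

*Proof.* The argument is familiar from column sampling (Bach, 2013). Put $\mathcal J=\mathcal J_r\setminus S$, $s=C''N\log N$ and $A=|\mathcal J|K_r+sI$. The matrices
$$A^{-1/2}\big(y_jy_j^T+sI/|\mathcal J|\big)A^{-1/2},\qquad j\in\mathcal J,$$
are independent and positive semidefinite. Their means sum to $I$, and their norms are at most $R=CN/s+1/|\mathcal J|$.

By the matrix Chernoff bound (Tropp, 2012), such a sum dominates $I/2$ except with probability $N\exp\{-1/(8R)\}$. This is at most $N^{-10}$ for large $C''$. Multiplying $\sum_jy_jy_j^T+sI\succeq A/2$ by $P_S$ on both sides gives $|\mathcal J|P_SK_rP_S\preceq sP_S$. ∎

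For $S\subset S'$, the difference $P_{S'}-P_S$ is a projection of bounded rank whose range lies in that of $P_{S'}$. So for shared $r,r'$ and $0\preceq H\preceq K_r$, with probability at least $1-2N^{-10}$,
$$\|H^{1/2}(P_{S'}-P_S)K_{r'}^{1/2}\|_F\le C\rho,\qquad\operatorname{tr}\{(P_{S'}-P_S)K_r\}\le C\rho. \tag{B.1}$$
The first quantity is always at most $CN$, so its mean square is at most $C\rho^2$.

**Lemma 2.** *Fix $u\in\mathbb R^N$, possibly zero, and let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and $u$. Then $Y^T\Pi Y\succeq cNI$ with probability at least $1-C\exp(-cN)$.*

*Proof.* Condition on the states of all internal nodes. Write $Y=M+E$, where $M$ is the conditional mean. Let $\Pi'$ project away from $\mathbf 1$, $u$ and the columns of $M$. Then $Y^T\Pi Y\succeq E^T\Pi'E$.

For a unit vector $x$, the coordinates of $Ex$ are independent and centered. They are sub-Gaussian with constant $C$, because the groups are independent and bounded. Their variances are at least $c$, because transition probabilities along terminal branches are bounded below. Hence $x^TE^T\Pi'Ex$ has mean at least $c(N-D-2)\ge3c_1N$.

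By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $c_1N$ with probability at most $2\exp(-c_2N)$. Take a union bound over a $1/4$-net of the sphere with at most $9^D$ points. The matrix $E^T\Pi'E$ is then within $2c_1N$ of its mean in operator norm, except with probability $2\cdot9^D\exp(-c_2N)$. It remains to choose $c_0$ small. ∎

Let $u\perp\mathbf 1$ be a unit vector, and let $Y_{S^c}$ collect the groups outside $S$. On the event of Lemma 2, the Sherman–Morrison formula gives
$$u^TP_Su=\frac1{1+u^TY_{S^c}(Y_{S^c}^T\Pi Y_{S^c})^{-1}Y_{S^c}^Tu}\ge\frac1{1+C|Y_{S^c}^Tu|^2/N}. \tag{B.2}$$

The next lemma avoids paying the logarithm of Lemma 1 in each direction, which is needed for the exact threshold.

**Lemma 3.** *Let $r,r'$ be shared, and let $H$ be deterministic of rank $h$ with $0\preceq H\preceq K_r$. Then*
$$\mathbb E\operatorname{tr}(P_SHP_SK_{r'})\le C(h\tau^2+\rho^2).$$

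*Proof.* Write $H$ as a sum of $h$ matrices $zz^T$, and fix one of them. Since $zz^T\preceq K_r$, we have $z^TK_r^{-1}z\le1$ and $|z|^2\le N$.

We approximate $z$ by Maurey's sampling argument (Pisier, 1981). For $j\in\mathcal J_r$, the variable $\omega_j=y_j^TK_r^{-1}z$ satisfies $\mathbb E\omega_j^2\le1$ and $\mathbb E(\omega_jy_j)=z$. Write $|\mathcal J_r|^{-1}\sum_j\omega_jy_j=Y\gamma$, where the nonzero entries of $\gamma$ are the $\omega_j/|\mathcal J_r|$. By independence and $|y_j|^2\le CN$,
$$\mathbb E|\gamma|^2\le C/m,\qquad\mathbb E|z-Y\gamma|^2\le CN/m.$$

Let $\beta=(\beta_j)$ be the coefficients of $Y$ in the least-squares fit of $z$ on $\mathbf 1$ and $Y$. On the event $\mathcal E$ of Lemma 2 with $u=0$, we have $|\beta-\gamma|^2\le C|z-Y\gamma|^2/N$. Thus $\mathbb E(|\beta|^2;\mathcal E)\le C/m$.

The normal equations give $Y_j^TP_{\{j\}}z=Y_j^TP_{\{j\}}Y_j\beta_j$ for each group $j$. Therefore
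$$\sum_j\mathbb E|Y_j^TP_{\{j\}}z|^2\le CN^2\,\mathbb E(|\beta|^2;\mathcal E)+CmN^2\,\mathbb P(\mathcal E^c)\le CN^2/m.$$
As $Y_j$ is independent of $P_{\{j\}}$, the term for $j\in\mathcal J_{r'}$ is at least $\mathbb E(z^TP_{\{j\}}K_{r'}P_{\{j\}}z)$.

Sum over the $h$ vectors $z$ and average over $\mathcal J_{r'}$. Some $j$ then satisfies
$$\mathbb E\|H^{1/2}P_{\{j\}}K_{r'}^{1/2}\|_F^2\le Ch\tau^2.$$
Finally, pass from $P_{\{j\}}$ to $P_\emptyset$ and from $P_\emptyset$ to $P_S$ by (B.1). ∎

### C. A central limit theorem on the tree

We first split $K_r$ into a part of low rank and a part in which each mutation has a small effect. We fix a column and drop the index $a$, so that in Lemma 4, $\delta_e$ stands for $\delta_{e,a}$.

**Lemma 4.** *For each integer $n\ge2$ there are deterministic vectors $l_e$ with $|l_e|^2\le4n$, and with $l_k=v_k$ at the leaves, such that*
$$L=\sum_e\delta_el_el_e^T\quad\text{and}\quad H=\sum_e\delta_e(v_e-l_e)(v_e-l_e)^T$$
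*satisfy $L+H=K_r$ and $\operatorname{rank}H\le2N/n$.*

*Proof.* Give node $e$ the label $\lfloor N_e/n\rfloor$, where $N_e$ counts the leaves at or below it. If the label is zero, take $l_e=v_e$.

Join every other node to its parent when their labels agree. A label is at least the sum of the children's labels, so the resulting classes are descending paths, and further paths branch off only from the lowest node of a path.

The subtree of a node with label $p\ge1$ meets at most $2p-1$ paths. To see this by induction, let $p_1,p_2,\dots$ be the positive labels of the children of the lowest node of its path. Each is less than $p$ and their sum is at most $p$, so $1+\sum_i(2p_i-1)\le2p-1$. There are thus at most $2N/n$ paths.

Consider a path with lowest node $o$, and put $\alpha_e=\exp\{-r\operatorname{dist}(e,o)\}$. Then $v_e=\alpha_ev_o+s_e$. The vectors $s_e$ have entries in $[0,1]$ and are supported on a common set of fewer than $n$ leaves. With sums taken along the path, define
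$$l_e=v_e-\alpha_e\frac{\sum_f\delta_f\alpha_fv_f}{\sum_f\delta_f\alpha_f^2}=s_e-\alpha_e\frac{\sum_f\delta_f\alpha_fs_f}{\sum_f\delta_f\alpha_f^2}.$$
The vectors $v_e-l_e$ are parallel, so the path contributes rank at most one to $H$. Since $\sum_e\delta_e\alpha_el_e=0$, the cross terms in (A.1) vanish and $L+H=K_r$.

Let $x=\exp(-r\sum_ft_f)$. Telescoping gives $\sum_f\delta_f\alpha_f^2=1-x^2$ and $\sum_f\delta_f\alpha_f\le2(1-x)$. The entries of $l_e$ therefore lie in $[-2,1]$, and $|l_e|^2\le4n$. ∎

**Lemma 5.** *Let $Z=\sum_eA_e\xi_e$ with deterministic matrices $A_e$, and put $s=\sum_e\delta_e\|A_e\|_F^2$. If $\|A_e\|^2\le\varepsilon$ for all $e$ and $\|\operatorname{Cov}Z\|\le\varepsilon$, then*
$$\operatorname{Var}|Z|^2\le C\varepsilon s+3\operatorname{Var}\sum_e\operatorname{tr}(A_e^TA_e\Gamma_e).$$
*In particular, $\mathbb E|Z|^4\le C(\varepsilon s+s^2)$.*

*Proof.* Let $Z_{<e}$ be the sum over the nodes preceding $e$. Then
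$$|Z|^2=2\sum_eZ_{<e}^TA_e\xi_e+\sum_e\big\{|A_e\xi_e|^2-\operatorname{tr}(A_e^TA_e\Gamma_e)\big\}+\sum_e\operatorname{tr}(A_e^TA_e\Gamma_e).$$
The first two sums are martingales, and in each the term for $e$ has variance at most $C\varepsilon\delta_e\|A_e\|_F^2$. For the first, use $\|\Gamma_e\|\le C\delta_e$ and $\operatorname{Cov}Z_{<e}\preceq\operatorname{Cov}Z$. For the second, use $|A_e\xi_e|^2\le C\varepsilon$. The third sum lies in $[0,Cs]$, which gives the last claim. ∎

**Lemma 6.** *Assume either set of hypotheses of Theorem 1, or those of Proposition 2, and let $P=P_S$.*

*(i) If group 1 is in $S$, then $\Phi_1^TP\Phi_1=\operatorname{diag}\{\operatorname{tr}(PK_{r_a})\}+o_p(N)$.*

*(ii) If groups 1 and 2 are in $S$, put $V_{ab}=\operatorname{tr}(PK_{r_a}PK_{r'_b})$. Given the groups outside $S$, the joint law of the variables $(\Phi_1^TP\Phi_2)_{ab}/\sqrt{V_{ab}}$ converges in probability to that of independent standard normals.*

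*Proof.* Primes refer to group 2. We work on the event of Lemma 1.

*Step 1: removing the part of low rank.* If $m/N^{3/4}\to\infty$, then $\tau=o(N^{1/4})$. Apply Lemma 4 to each column with $n=\lceil\tau N^{1/4}\rceil$. The ranks are at most $h=2N^{3/4}/\tau$, so
$$\rho\le n=o(\sqrt N),\qquad h\tau^2=o(N),\qquad h\rho=o(N).$$
For a binary tree with all branch lengths bounded below, take instead $l_e=v_e$, $H=0$ and $n=\rho$.

In both cases $\delta_{e,a}l_{e,a}l_{e,a}^T\preceq K_{r_a}$. Hence $q_e=\max_a|Pl_{e,a}|^2$ satisfies $\delta_eq_e\le C\rho$, and $q_k\le1$ at the leaves. For balls of any fixed radius, it follows that
$$q_e\le Cn,\qquad\rho\sum_{e\in\text{ball}}\delta_eq_e=o(N). \tag{C.1}$$
In the first case we use Lemma 4, Assumption 3(a) and $\rho=o(N^{1/4}\log N)$. In the second, $\delta_e\ge c$ and balls have bounded size. The same bounds hold for group 2.

Let $\Psi_1$ have columns $\sum_e\xi_{e,a}l_{e,a}$, and define $\Psi_2$ likewise. Column $a$ of $\Psi_1$ has covariance $L_a$, and that of $\Phi_1-\Psi_1$ has covariance $H_a$. Given $P$, entry $(a,b)$ of $\Phi_1^TP\Phi_2-\Psi_1^TP\Psi_2$ has mean square at most
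$$2\operatorname{tr}(PH_aPK_{r'_b})+2\operatorname{tr}(PK_{r_a}PH'_b).$$
This is $o_p(N)$ by Lemma 3. It also bounds $V_{ab}-\operatorname{tr}(PL_aPL'_b)\ge0$.

Moreover, $\operatorname{tr}(PH_a)\le h\rho=o(N)$, so $\|P(\Phi_1-\Psi_1)\|_F=o_p(\sqrt N)$. Since $V_{ab}\ge cN$, it suffices to prove both claims for $\Psi_1$ and $\Psi_2$. From now on we condition on the groups outside $S$.

*Step 2: proof of (i).* For a unit vector $x$, apply Lemma 5 to $Z=P\Psi_1x$ with $\varepsilon=Cn$. Its weights have total $O(N)$ and are spread at scale $N$ by (C.1). Thus
$$|Z|^2=\sum_ax_a^2\operatorname{tr}(PL_a)+o_p(N),$$
and polarization gives (i).

*Step 3: proof of (ii).* Fix $(x_{ab})$ with $\sum x_{ab}^2=1$. Let $B_{ef}$ be the matrix with entries $x_{ab}\,l_{e,a}^TPl'_{f,b}/\sqrt{V_{ab}}$. The linear combination to be studied is
$$Z=\sum_e\xi_e^T\zeta_e,\qquad\zeta_e=\sum_fB_{ef}\xi'_f .$$
By Step 1, $\operatorname{Var}Z\to1$.

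Put $\varepsilon=Cn^2/N\to0$. By (C.1) and Lemma 1,
$$\|B_{ef}\|^2\le\varepsilon,\qquad s_e:=\sum_f\delta_f\|B_{ef}\|_F^2\le C\rho q_e/N\le\varepsilon .$$
The analogous bound holds for $s'_f=\sum_e\delta_e\|B_{ef}\|_F^2$. The weights $\delta_es_e$ and $\delta_fs'_f$ have totals of order $\operatorname{Var}Z$, so by (C.1) they are spread at scale one. The block matrix $(\sqrt{\delta_e\delta_f}\,B_{ef})$ has squared operator norm at most $C\rho^2/N\le\varepsilon$.

Reveal group 2 first, and then the nodes of group 1 in order. This makes $Z$ a martingale. By Lemma 5,
$$\sum_e\mathbb E(\xi_e^T\zeta_e)^4\le C\sum_e\delta_e\mathbb E|\zeta_e|^4\le C\sum_e\delta_e(\varepsilon s_e+s_e^2)\le C\varepsilon .$$

Its conditional variance is $U=\sum_e\zeta_e^T\Gamma_e\zeta_e$. Given group 1, we can write $U=|\sum_fA_f\xi'_f|^2$, where $A_f$ stacks the matrices $\Gamma_e^{1/2}B_{ef}$ over $e$. Since $\|\Gamma_e\|\le C\delta_e$, we have $\|A_f\|_F^2\le Cs'_f$, and the covariance of the sum has norm at most $C\varepsilon$. Lemma 5 and (A.2) show that $\operatorname{Var}(U\mid\text{group }1)\to0$ uniformly.

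Next,
$$\mathbb E(U\mid\text{group }1)=\sum_e\operatorname{tr}\{\operatorname{Cov}(\zeta_e)\Gamma_e\}.$$
This has mean $\operatorname{Var}Z$, and its variance tends to zero by (A.2), because $\operatorname{tr}\operatorname{Cov}(\zeta_e)\le Cs_e$. Hence $U\to1$ in probability.

A martingale array is asymptotically standard normal if its conditional variance tends to one in probability and the fourth moments of its increments have sum tending to zero (Hall and Heyde, 1980, Section 3.2). The Cramér–Wold device completes the proof. ∎

### D. Proofs of the main results

In the model of Section 1.1, write $V=\operatorname{tr}(PKPK)$.

**Proof of Theorem 1.** Let $i$ and $j$ belong to groups 1 and 2, and put
$$G=(Y_1,Y_2)^TP(Y_1,Y_2)/\operatorname{tr}(PK).$$
By Lemma 6, its diagonal blocks are $I+o_p(1)$. Its off-diagonal block is $\sqrt{\kappa_{ij}/N}\,W$, where $W=Y_1^TPY_2/\sqrt V$ has asymptotically independent standard normal entries. Lemma 1 gives $\kappa_{ij}\le C\rho=o(N)$ with probability tending to one. Therefore $G^{-1}$ has diagonal blocks $I+o_p(1)$ and off-diagonal block $-\sqrt{\kappa_{ij}/N}\{W+o_p(1)\}$.

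A positive definite matrix with $2\times2$ blocks has the same canonical correlations as its inverse. So the $\hat r_\ell$ are those of Step 2 of Algorithm 1. The one-hot columns of a group differ from $Y_g$ by a deterministic change of basis. Hence there are deterministic $U_i,U_j$, with $d_i$ and $d_j$ orthonormal columns, such that the $\hat r_\ell$ are the canonical correlations of
$$\operatorname{diag}(U_i,U_j)^T\,G^{-1}\operatorname{diag}(U_i,U_j).$$
Expanding the logarithm gives
$$T_{ij}/\kappa_{ij}=\|U_i^TWU_j\|_F^2+o_p(1), \tag{D.1}$$
which proves (i).

For (ii), apply Lemma 6(i) with $S=\{g\}$, the common group. The matrix $Y_g^TP_SY_g/\operatorname{tr}(P_SK)$ converges to the population covariance $I$, so $\hat r_\ell-\eta_\ell\to0$ in probability. Assumption 1 keeps the $\eta_\ell$ away from one. ∎

**Proof of Proposition 2.** Put $G_{ij}=\Phi_i^TP\Phi_j$. By Lemmas 1 and 6, the canonical correlations tend to zero and
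$$T_{12}=\{1+o_p(1)\}N\operatorname{tr}(G_{11}^{-1}G_{12}G_{22}^{-1}G_{21})=\{1+o_p(1)\}\sum_{a,b}\frac{N(G_{12})_{ab}^2}{\operatorname{tr}(PK_{r_a})\operatorname{tr}(PK_{r'_b})}.$$
Divide by the sum of the weights and apply Lemma 6(ii). The normalized weights lie in a compact simplex, and every point of it gives a continuous distribution. The conditional distribution function of $T_{12}$ is therefore uniformly within $o_p(1)$ of $F$. ∎

**Proof of Theorem 2.** Cauchy–Schwarz applied to the eigenvalues of $PKP$ gives $\kappa_{ij}\ge1$. Also $c\le\kappa_*\le\tau\operatorname{tr}(K)/N=\tau$. Since $cN\le\operatorname{tr}(PK)\le N$, it remains to compare $V$ with $N\kappa_*$.

Let $H$ be the spectral part of $K$ with eigenvalues above $\tau$. Then $V\le2\operatorname{tr}(PHPK)+\|K-H\|_F^2$. Lemma 3 and $\rho^2=o(N)$ give
$$\mathbb EV\le CN\kappa_*. \tag{D.2}$$

For the lower bound, let $(\mu_k,u_k)$, $k<N$, be the eigenpairs of $K$ compressed to $\mathbf 1^\perp$, and put $w_k=\min(\mu_k,\tau)^2$. By interlacing, $\sum_kw_k\ge N\kappa_*-\tau^2\ge N\kappa_*/2$. The variables $R_k=|Y^Tu_k|^2/(D\mu_k)$ have mean one. By (B.2) and a union bound, with probability tending to one,
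$$V\ge\sum_k(\mu_ku_k^TPu_k)^2\ge c\sum_k\frac{w_k}{(1+R_k)^2}\ge\frac{c\sum_kw_k}{(1+\bar R)^2}.$$
The last step is Jensen's inequality, with $\bar R=\sum_kw_kR_k/\sum_kw_k$. As $\mathbb E\bar R=1$, we obtain $N\kappa_*/V=O_p(1)$ and also $\mathbb EV\ge cN\kappa_*$. ∎

**Proof of Proposition 1.** Given the other positions, the residual matrices $\hat E_1,\hat E_2$ are independent and identically distributed. Let $M$ be the conditional mean of $\hat E_1\hat E_1^T$.

The projection $P$ annihilates the fitted values, so $P\hat E_1=P\Phi_1A$, where $A$ changes the basis and standardizes the columns. The population covariance of the indicators is at least $cI$, and their sample variances are at most one. Thus $AA^T\succeq cI$, and $PMP\succeq cPKP$.

The conditional mean of $\|\hat E_1^T\hat E_2\|_F^2$ is consequently
$$\operatorname{tr}(M^2)\ge\operatorname{tr}\{(PMP)^2\}\ge cV.$$
Since $\|\hat E_i\|^2\le CN$, we have $N\sum_\ell\hat r_\ell^2\ge c\|\hat E_1^T\hat E_2\|_F^2/N$. Now use $\mathbb EV\ge cN\kappa_*$. ∎

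**Proof of Theorem 3.** Let $J$ be a large constant. The constants $c,C,c_1,C_1$ below do not depend on $J$, and $N$ is large in terms of $J$.

*The tree.* Put
$$n=\lceil J\sqrt N\rceil,\qquad\nu=\lfloor N/(J\tau)^2\rfloor,\qquad\delta=\tau/n.$$
Then $\nu\to\infty$ and $\delta\to0$. If $m\le AN^{3/4}$, then $2\nu n\le4A^2N/J\le N$ for large $J$.

Attach $\nu$ nodes, called forks, to the root by infinite branches. Each fork has two children at distance $\delta$, and each child has $n$ leaves at distance one. Attach the remaining leaves to the root by infinite branches. A ball contains at most three internal nodes and $2n$ leaves, so Assumptions 1 and 3(a) hold.

For a fork, let $s$ and $z$ be the sum and the difference of the indicator vectors of its two clades. With $\theta=\exp(-1)$, they are eigenvectors of $K$ with eigenvalues
$$1-\theta^2+\theta^2n\{1\pm\exp(-2\delta)\}.$$
The eigenvalue of $z$ is at most $1+2\tau$. Apart from these $2\nu$ eigenvalues, all eigenvalues of $K$ are at most one. Hence $N\kappa_*\le N+2\nu\tau^2\le3N$.

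*The other positions.* We have $\mathbb E|Y^Tz|^2/|z|^2\le D(1+2\tau)\le CN$. Combine this with (B.2), (D.2), Lemmas 1 and 2, and Markov's inequality. There is then an event $\mathcal B$, determined by positions $3,\dots,m$ and of probability at least $0.8$, on which:

- $V\le CN$ and $\|PKP\|\le\rho$;
- at least half of the forks satisfy $z^TPz\ge cn$;
- the event of Lemma 2, with $u=0$, has conditional probability at least $0.9$.

Condition on an outcome in $\mathcal B$. The mean of $\|\Phi_1^TP\Phi_2\|_F^2$ is $d_1d_2V\le CN$. On the event of Lemma 2, $\Phi_i^TP\Phi_i\succeq cNI$ for $i=1,2$. Thus
$$\mathbb P(T_{12}\le C_1\mid\text{positions }3,\dots,m)\ge1/2. \tag{D.3}$$

*Coincident mutations.* For a fork $p$, let $\mathcal C_p$ be the event that its two children differ both at position 1 and at position 2. These events are independent. Their common probability $\omega$ has order $\delta^2$, so $\nu\omega$ has order $J^{-4}$.

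Take a fork with $z^TPz\ge cn$, with children $e$ and $f$, and condition on $\mathcal C_p$. The two positions remain independent. For $i=1,2$, write
$$\Phi_i=z\zeta_i^T+\Phi_i^\circ,\qquad\zeta_i=\theta\{\phi(\sigma_e)-\phi(\sigma_f)\}/2,$$
where the states are those of position $i$. Then $c\le|\zeta_i|\le C$.

On this fork, a column of $\Phi_i^\circ$ is a bounded multiple of $s$ plus conditionally independent, centered, bounded noise. Its second moment matrix is at most $C(ss^T+I)$, and hence at most a constant times the corresponding block of $K$. The rest of the column is centered, is independent of this fork, and has its original law. So each column of $\Phi_i^\circ$ has second moment matrix at most $CK$. It follows that
$$\mathbb E\big(\|\Phi_1^TP\Phi_2-(z^TPz)\zeta_1\zeta_2^T\|_F^2\mid\mathcal C_p\big)\le C(V+n\rho)\le CN.$$

For large $J$, given $\mathcal C_p$, we therefore have $\|\Phi_1^TP\Phi_2\|_F\ge cJ\sqrt N$ with probability at least $1/2$. The bound $T_{12}\ge c\|\Phi_1^TP\Phi_2\|_F^2/N$ always holds. Bonferroni's inequality over the forks gives
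$$\mathbb P(T_{12}\ge c_1J^2\mid\text{positions }3,\dots,m)\ge\nu\omega/4-(\nu\omega)^2/2\ge c_1J^{-4}. \tag{D.4}$$

*Conclusion.* Suppose that $T_{12}/\tilde\kappa\overset{\mathcal L}{\to}\chi^2_{d_1d_2}$, and let $x_0$ be the $0.1$ quantile of the limit. By (D.3),
$$\limsup\mathbb P(\mathcal B,\ \tilde\kappa\ge C_1/x_0)\le0.2.$$
Hence $\mathbb P(\mathcal B,\ \tilde\kappa<C_1/x_0)\ge1/2$ for large $N$. Now (D.4) forces
$$\mathbb P\big(\chi^2_{d_1d_2}\ge c_1x_0J^2/C_1\big)\ge c_1J^{-4}/2.$$
This is false for large $J$, because the left side decays exponentially in $J^2$. ∎

**Proof of Theorem 4.** Define $\kappa_0$ like $\kappa_{ij}$, with $P_\emptyset$ in place of $P$. By (B.1), a union bound and $\rho=o(\sqrt N)$, we have $\max|\kappa_{ij}/\kappa_0-1|=o_p(1)$ over pairs in different groups.

Consider two pairs of positions that lie in four distinct groups, forming the set $S'$. In (D.1), replace $P$ by $P_{S'}$ for both pairs. By (B.1), this changes each matrix $W$ by $o_p(1)$. The new matrices are conditionally independent given the groups outside $S'$, and Lemma 6 applies to each. So the two statistics, divided by $\kappa_0$, converge to independent Chi-squared variables, uniformly in the choice of pairs.

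All but an $O(1/m)$ fraction of the choices of two pairs are of this kind. For fixed $x$, the proportion of pairs with $T_{ij}/M_{ij}\le x\kappa_0$ therefore has variance tending to zero. Its mean has lower limit above $1/2$ if $x>1$, and upper limit below $1/2$ if $x<1$. Thus $\hat\kappa/\kappa_0\to1$ in probability, and the first claim follows from Theorem 1(i).

For the second claim, Theorem 1(ii) shows that $T_{ij}$ has order $N$, while $\hat\kappa=O_p(N/m)$ by Theorem 2. ∎
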